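# A short unified proof of filled function properties for unconstrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Huang, Pardalos and Xu (2001) gave parameter conditions for three general families of filled functions. We derive their results from one inequality, valid for smooth and for convex-composite objectives at a local minimizer with a simple basin. The proof writes each family as a decreasing function of a sum and examines the points where it fails to decrease radially. All their theorems but one are recovered with the original constants. The remaining theorem, and related remarks about uniform parameter bounds and hills, are false as printed. We give counterexamples and prove corrected statements.

**Key words:** Global optimization, Filled function, Basin, Descent direction, Non-smooth optimization

## 1. Introduction

A local descent method stops at the first minimizer it meets, so a global method needs a way to move on. Tunneling (Levy and Gómez, 1985) and the filled function method (Ge, 1990) do this by changing the objective $F$. A filled function is meant to have three properties:

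1. The current minimizer of $F$ is a local maximizer of it.
2. It has no minimizer or saddle point in the current basin of $F$ or in a higher one.
3. If a lower basin exists, it has a minimizer there along some ray from the current minimizer.

Ge (1990) gave a construction with two parameters, and Ge and Qin (1987) gave one with a single parameter. Kong and Zhuang (1996) treated non-smooth objectives. Xu, Huang, Pardalos and Xu (2001), cited below as [XHPX], extended these constructions to three families $P$, $Q$ and $U$. Their main result, spread over several theorems, consists of parameter conditions for the first two properties and ascent criteria that give the third conditionally. Later work introduced other classes of functions (He et al., 2005) or changed the definition (Zhang et al., 2009; Wang et al., 2010). We know of no later proof for the families of [XHPX] themselves.

We prove that main result through a single statement, Theorem 3.1. The ingredients have precedents. Comparing radial derivatives inside and outside a simple basin goes back to Ge. Taking logarithms appears in [XHPX], as a motivation for $U$. Our difference quotient calculation is an elementary relative of the chain rule of Clarke (1983).

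The simplification is to take logarithms in the proof, so that one calculation covers all three families, smooth or not. Each parameter condition then follows by substitution. This removes the separate gradient computations of [XHPX], their three lemmas on segments, and their subdivision of a segment into pieces on which $F$ is monotone.

Two corrections are needed in Theorem 5.5 of [XHPX] and in the analogous unnumbered remarks:

- A gap $d$ in the uniform parameter bounds must be replaced by a possibly smaller gap $\delta$.
- Radial descent holds at every point of the current and higher basins other than the current minimizer. It need not hold along a segment that leaves those basins.

Section 2 fixes the notation and Section 3 contains the common argument. Sections 4 and 5 apply it to smooth objectives, and Section 6 to non-smooth ones. Section 7 shows that both corrections are necessary.

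## 2. Definitions and assumptions

Let $F:R^n\to R$ be coercive, with global minimum $F^*$. We assume that $F$ is either *smooth*, meaning $C^1$, or *composite*, meaning $F=f+h\circ m$ with $f,m$ of class $C^1$ and $h$ finite and convex. We use one standard fact (Fletcher, 1981; Clarke, 1983): the one-sided directional derivatives of $F$ exist and satisfy

$$F'(x;e)=\max\{\xi^Te\mid \xi\in\partial F(x)\}.\tag{2.1}$$

The sets $\partial F(x)$ are nonempty, compact and locally uniformly bounded. For smooth $F$ they equal $\{\nabla F(x)\}$.

Let $\mathcal X$ be a compact set containing all global minimizers and only finitely many local ones. Let $L>0$ bound $\|\xi\|$ for $\xi\in\partial F(x)$, $x\in\mathcal X$. We translate the current minimizer $x_k^*\in\mathcal X$ to the origin and arrange that $F(0)=0$. Thus our parameter $r$ below is the quantity $r+F(x_k^*)$ of [XHPX].

As in [XHPX], the origin has a *simple basin* of minimal radius $D>0$. All we use is that $F$ increases strictly along every radius of the ball $\|x\|\le D$.

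DEFINITION 2.1. *A basin of a local minimizer $z$ is a connected set containing $z$, from each point of which a path leads to $z$ with $F$ nonincreasing. It is higher if $F(z)>0$ and lower if $F(z)<0$.*

Fix a basin for each local minimizer in $\mathcal X$. Let $W$ consist of the points of $\mathcal X$ in the basin of $0$ or in a higher basin. The restriction to $\mathcal X$ is implicit in [XHPX], where $L$ is a bound on $\mathcal X$ only. Let $d$ be the least positive value of $F$ at a local minimizer in $\mathcal X$, or $+\infty$ if there is none, and put

$$\delta=\min\Big\{d,\ \min_{\|x\|=D}F(x)\Big\}>0 .$$

Then

$$F>0\ \text{ on } W\setminus\{0\},\qquad F(x)\ge\delta\ \text{ for } x\in W,\ \|x\|\ge D.\tag{2.2}$$

Indeed, $F>0$ on the punctured ball, $F\ge d$ on the higher basins, and a path descending to $0$ from outside the ball crosses its boundary.

DEFINITION 2.2. *A slope of a function $g$ at $u\in R$ is a limit point, possibly infinite, of $(g(v)-g(u))/(v-u)$ as $v\to u$ from either side. A vector $e$ is a descent (ascent) direction of $T$ at $x$ if all slopes of $t\mapsto T(x+te)$ at $0$ are negative (positive).*

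For differentiable $T$ this is the usual sign condition on $e^T\nabla T(x)$. We call a point *stationary* if it has no descent direction. Local minimizers are stationary, and by a saddle point we mean a stationary point that is not a local extremum.

If $T$ is continuous on a segment $[a,b]$ and $b-a$ is a descent direction at every interior point, then $T$ decreases strictly from $a$ to $b$. To see this, note that on a closed interior subsegment the minimum can occur only at the far end. Continuity takes care of $a$ and $b$. The same applies to ascent.

DEFINITION 2.3. *A point $x\in\mathcal X\setminus\{0\}$ is exceptional for $T$ if the radial vector $x$ is not a descent direction of $T$ at $x$.*

Every stationary point in $\mathcal X\setminus\{0\}$ is exceptional. For the second filled function property it therefore suffices to exclude exceptional points from $W$.

## 3. Filled functions in additive form

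Let $A>0$, $\beta\ge1$ and $r+F^*>0$. Let $w$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $w(0)=0$ and $w'\ge c>0$. Put

$$V(x)=w(\|x\|^\beta),\qquad \sigma=c\beta D^{\beta-1}.$$

For $x\neq0$,

$$x^T\nabla V(x)=\beta\|x\|^\beta w'(\|x\|^\beta)\ge c\beta\|x\|^\beta.\tag{3.1}$$

Let $\psi$ be positive and nonincreasing on $(0,\infty)$. Let $\phi,\eta$ be continuous and nondecreasing on $[0,\infty)$, and zero exactly at $0$. Assume that all three are locally Lipschitz on $(0,\infty)$.

Each family of [XHPX] is a function, with negative derivative, of

$$H(x)=g(F(x))+AV(x),$$

where $g$ is nondecreasing and locally Lipschitz:

| Family $T$ | In terms of $H$ | $g(u)$ | Range of $u$ |
|---|---|---|---|
| $P=\psi(r+F)\exp(-AV)$ | $\exp(-H)$ | $-\ln\psi(r+u)$ | $u>-r$ |
| $Q=-\phi(F)\exp(AV)$ | $-\exp(H)$ | $\ln\phi(u)$ | $u>0$ |
| $U=-\eta(F)-AV$ | $-H$ | $\eta(u)$ | $u>0$ |

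THEOREM 3.1. *Let $T$ be $P$, $Q$ or $U$. The origin is a strict local maximizer of $T$. Moreover, let $x\ne0$, with $F(x)>0$ if $T$ is $Q$ or $U$.*

(i) *Every slope of $t\mapsto T(x+te)$ at $0$ is a negative multiple of*

$$k\,\xi^Te+A\,e^T\nabla V(x)\tag{3.2}$$

*for some $\xi\in\partial F(x)$ and some slope $k\ge0$ of $g$ at $F(x)$.*

(ii) *If $x$ is exceptional, then $\|x\|>D$, and for some such $\xi$ and $k$,*

$$\xi^Tx<0,\qquad kL\ge Ac\beta\|x\|^{\beta-1}\ge A\sigma.\tag{3.3}$$

*Proof.* Both $F$ and $V$ are positive on $0<\|x\|\le D$. The first column of the table gives $T(x)<T(0)$ there.

(i) Take $t_j\to0$, all of one sign, realizing the slope. The difference quotients of $F$ tend to $F'(x;e)$ or to $-F'(x;-e)$. By (2.1), either limit has the form $\xi^Te$. Write

$$g(F(x+t_je))-g(F(x))=k_j\,[F(x+t_je)-F(x)].$$

Here $k_j$ is a difference quotient of $g$, or a fixed slope of $g$ at $F(x)$ if the bracket vanishes. The $k_j$ are bounded and nonnegative, so a subsequence tends to a slope $k\ge0$. Along it, the difference quotients of $H$ tend to (3.2). Passing from $H$ to $T$ multiplies this limit by a negative number.

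(ii) Some slope in the direction $e=x$ is nonnegative. By (i) and (3.1),

$$kL\|x\|\ \ge\ -k\,\xi^Tx\ \ge\ Ac\beta\|x\|^\beta\ >\ 0 .$$

Thus $\xi^Tx<0$, and $F'(x;-x)>0$ by (2.1). This is impossible for $\|x\|\le D$, where $F$ increases radially. Hence $\|x\|>D$, and division by $\|x\|$ gives (3.3). □

When $F$ and $g$ are differentiable, $\xi$ and $k$ are unique, and (i) becomes an exact test.

COROLLARY 3.2. *Let $F$ be smooth, $g$ differentiable, and $x$ as in Theorem 3.1. Put*

$$A_0(x)=\frac{-g'(F(x))\,x^T\nabla F(x)}{\beta\|x\|^\beta w'(\|x\|^\beta)}.$$

*Then $x$ is a descent direction of $T$ at $x$ exactly when $A>A_0(x)$, and an ascent direction exactly when $A<A_0(x)$.*

The first assertion of Theorem 3.1 gives Theorems 3.1, 4.1 and 5.1 of [XHPX]. Corollary 3.2 gives their Theorem 3.4 for $P$, their Theorems 4.2 and 4.3 for $Q$, and their criterion (4.16) for $U$.

If $T$ is defined on $[0,x]$ and $x$ is an ascent direction at $x$, neither end minimizes $T$ on that segment. So $T$ has a minimizer along the ray strictly between them. This is the conditional form in which [XHPX] obtain the third filled function property.

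## 4. Filled functions with two parameters

Let $F$ be smooth. Let $\psi$ be $C^1$, with $\psi'<0$ and $\psi'/\psi$ nondecreasing. Put

$$\theta(t)=-\frac{\psi(t)}{t\psi'(t)},\qquad \alpha=\min_{x\in\mathcal X}\theta(r+F(x))>0.$$

Then $g'(u)=1/[(r+u)\theta(r+u)]$, and $g'$ is nonincreasing.

THEOREM 4.1. *Every exceptional point $x$ of $P$ satisfies $x^T\nabla F(x)<0$. In addition:*

(i) *If $Ar\ge L/(\alpha\sigma)$, there is no exceptional point in $W$.*

(ii) *If $A(r+F^*)\ge L/(\alpha\sigma)$, there is no exceptional point in $\mathcal X$.*

(iii) *If $Ar>L/(\theta(r)\sigma)$, every exceptional point $x$ has $F(x)<0$.*

*Proof.* At an exceptional point, (3.3) gives $x^T\nabla F(x)<0$ and

$$A\sigma\le Lg'(F(x))\le\frac{L}{\alpha(r+F(x))}.$$

In case (i) this forces $F(x)\le0$, so $x\notin W$ by (2.2). In case (ii) it forces $F(x)\le F^*$, which contradicts $\nabla F(x)\ne0$. In case (iii) it gives $g'(F(x))>g'(0)$, so $F(x)<0$. □

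Parts (i), (ii) and (iii) give Theorems 3.2, 3.3 and 3.5 of [XHPX], respectively.

## 5. Filled functions with one parameter

Let $F$ be smooth. Let $\phi$ and $\eta$ be differentiable on $(0,\infty)$, with $\phi'/\phi$ and $\eta'$ positive and nonincreasing. These two functions are $g'$ for $Q$ and for $U$.

THEOREM 5.1. *Let $T$ be $Q$ or $U$. If $A>Lg'(\delta)/\sigma$, then $T$ has no exceptional point in $W$.*

*Proof.* Such a point would have $\|x\|>D$, hence $F(x)\ge\delta$ by (2.2). Then (3.3) would give $A\sigma\le Lg'(F(x))\le Lg'(\delta)$. □

These are the uniform bounds stated in the text of Section 4 of [XHPX], with $\delta$ in place of $d$.

That section also explains informally why a large $A$ does not hide the lower basins. The next theorem makes this precise. Its point $y$ can be taken as the first zero of $F$ after $0$ on the segment to any point where $F<0$.

THEOREM 5.2. *Let $y\ne0$ and $F(y)=0$, with $F>0$ strictly between $0$ and $y$. Let $T=Q$, or let $T=U$ with $\eta'(0^+)=+\infty$ and $y^T\nabla F(y)<0$. For every $A>0$, the minimizers of $T$ on $[0,y]$ are interior points of the segment. They tend to $y$ as $A\to\infty$. For large $A$ they therefore lie in any given lower basin that has $y$ in its interior.*

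*Proof.* The function $Q$ vanishes at both ends and is negative between them. The function $U$ has a strict local maximum at $0$, and it increases strictly just before $y$ because $A_0(ty)\to+\infty$ as $t\uparrow1$.

Now fix $0<s<s'<1$. The function $g(F(ty))$ is bounded above for $0<t\le s$, and $V(ty)\le V(sy)<V(s'y)$ there. For large $A$ we get $H(ty)<H(s'y)$ for all such $t$. So every minimizer lies beyond $sy$. □

For $Q$ this proof uses no derivatives, so it also applies in the next section.

## 6. Filled functions for non-smooth optimization

Let $F$ be composite. Following [XHPX], take $V(x)=\|x\|^2$, so that $c=1$ and $\beta=2$. Assume that the difference quotients of $\psi$ lie in $[-c_2,0]$, and those of $\phi$ and $\eta$ in $[c_1,c_2]$, where $0<c_1\le c_2$. In this section put

$$\alpha=\min_{x\in\mathcal X}\frac{\psi(r+F(x))}{c_2(r+F(x))}.$$

The slopes $k$ of $g$ at $u$ satisfy

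$$P:\ k\le\frac{c_2}{\psi(r+u)},\qquad Q:\ \frac{c_1}{\phi(u)}\le k\le\frac{c_2}{\phi(u)}\le\frac{c_2}{c_1u},\qquad U:\ k\le c_2.\tag{6.1}$$

THEOREM 6.1. *Let $K$ be $1/(\alpha r)$, $c_2/(c_1\delta)$ or $c_2$, according as $T$ is $P$, $Q$ or $U$. If*

$$A\ge \frac{KL}{2D},$$

*then $T$ has no exceptional point in $W$. Hence $T$ has no minimizer or saddle point in $W\setminus\{0\}$, and it decreases strictly outward on every radial segment contained in $W$. For $P$ with $K=1/(\alpha(r+F^*))$, the same holds with $\mathcal X$ in place of $W$.*

*Proof.* An exceptional point $x\in W$ has $\|x\|>D$, so $F(x)\ge\delta$ by (2.2), and $k\le K$ by (6.1). Then (3.3) gives

$$KL\ge 2A\|x\|>2AD,$$

a contradiction. For the last assertion, use $F(x)\ge F^*$ to get $k\le K$. □

For $Q$ this is the corrected Theorem 5.5 of [XHPX], with their angle constant $\hat c$ at its best value, $1$. For $P$ and $U$ the constants are those stated there without proof. If $\eta$ obeys its difference quotient bounds on all of $R$, the argument for $U$ also works on all of $\mathcal X$.

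THEOREM 6.2. *Let $e=b-a\neq0$. Suppose that at every interior point $x$ of $[a,b]$,*

$$F(x)>0,\qquad F'(x;e)<0,\qquad 2A\,x^Te\,\phi(F(x))<-c_1F'(x;e).$$

*Then $Q$ increases strictly from $a$ to $b$.*

*Proof.* By (2.1) and (6.1), every number (3.2) is at most

$$\frac{c_1F'(x;e)}{\phi(F(x))}+2A\,x^Te<0.$$

So $e$ is an ascent direction at every interior point. □

This gives Theorem 5.6 of [XHPX]. Their hypothesis $a^Te>0$ makes $x^Te$ positive on the segment, and their bound (5.26) is then our last inequality. Their ascent criterion for $U$ follows by subtraction: if $F(x)\ge F(y)\ge0$, then

$$U(y)-U(x)\ge c_1(F(x)-F(y))-A(\|y\|^2-\|x\|^2).$$

## 7. Two counterexamples

These examples are not used in the proofs above. Both objectives are smooth with nondegenerate minimizers, so they belong to the smooth and to the composite setting of [XHPX]. Take $V(x)=\|x\|^2$ and $\phi(t)=t$, and define $q$ by

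$$q(0)=0,\qquad q'(t)=t(t-1)(t-3)(t-6)(t-7).$$

Its local minimizers are $0$, $3$ and $7$, with $q(3)=-729/20$ and $q(7)=6517/60$.

EXAMPLE 7.1. Theorem 5.5 of [XHPX] asserts that, for large $A$, the function $Q$ decreases along the whole segment from $0$ to any point of $W$. It concludes that $W$ lies on a *hill* of $Q$, that is, in a basin of $-Q$ at $0$.

Let $F=q$ and $\mathcal X=[-1,8]$. Then $7\in W$, but $Q(3)>0=Q(0)$. Both assertions fail for every $A$.

The hill assertions for $P$, and for $U$ in the smooth setting, fail here too. For $P$, take $\psi(t)=1/t$, fix any large $A$, and let $r\downarrow-q(3)$. Eventually $P(3)>P(0)$. For $U$, apply Theorem 5.2 to the zero of $q$ in $(1,3)$.

EXAMPLE 7.2. We show that $d$ cannot replace $\delta$. Let $p:R\to[0,5]$ be $C^\infty$ and zero outside $[1,3]$, with $p(2)=5$. Let $\mathcal X$ be the disc $\|x\|\le10$ in $R^2$. For $0<\varepsilon\le1$ put

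$$F(s,t)=\varepsilon s^2+q(u),\qquad u=t-p(s).$$

In the coordinates $(s,u)$ one sees that the minimizers are $(0,0)$, $(0,3)$ and $(0,7)$, and that $\{u<1\}$ is a basin of the origin. The values $d=q(7)$ and $D=1$, and a single bound $L$, serve for all $\varepsilon$.

The compact set $E=\{1\le s\le3,\ 0\le t\le p(s)\}$ lies in that basin. On $E$,

$$\begin{aligned}
-Q&\le(9+q(-5))\exp(9A) &&\text{where } t=0,\\
-Q&\le9\varepsilon\exp(34A) &&\text{where } t=p(s),\\
-Q&\ge q(-1)\exp(20A)>0 &&\text{at } (2,4).
\end{aligned}$$

Choose $A>L/(2dD)$ so large that the third bound exceeds the first. Then choose $\varepsilon$ so small that it exceeds the second. The minimum of $Q$ on $E$ is now attained in the open set $0<t<p(s)$. Thus $Q$ has a local minimizer in the current basin, although $A$ satisfies the uniform bounds of [XHPX].

For $U$, take $\eta(t)=t^{1/4}$, any $A$, and $z=(2,5)$. When $\varepsilon=0$, the term $\eta(F(\lambda z))$ has exact order $(1-\lambda)^{1/2}$ as $\lambda\uparrow1$. Hence $U(\lambda z)<U(z)$ for some $\lambda<1$ with $[\lambda z,z]\subset W$. This inequality persists for small $\varepsilon>0$, so $W$ contains an exceptional point of $U$.

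## 8. Concluding remarks

The uniform parameter conditions for $P$, $Q$ and $U$ all come from one fact. Radial descent can fail only outside the ball of radius $D$, and only where a slope of $g$ is at least $A\sigma/L$. A further family of the form in Section 3 can therefore be analysed by bounding the slopes of one function of one variable. As in [XHPX], the conditions involve constants of $F$ that are usually unknown in computation.

## References

1. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York.
2. Fletcher, R. (1981), *Practical Methods of Optimization, Vol. 2, Constrained Optimization*, John Wiley & Sons, New York.
3. Ge, R.P. (1990), A Filled Function Method for Finding a Global Minimizer of a Function of Several Variables, *Mathematical Programming* 46: 191–204.
4. Ge, R.P. and Qin, Y.F. (1987), A Class of Filled Functions for Finding Global Minimizers of a Function of Several Variables, *Journal of Optimization Theory and Applications* 54(2): 241–252.
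5. He, X., Xu, C. and Zhu, C. (2005), A New Class of Filled Functions for Global Minimization, in *Computational Intelligence and Security*, Lecture Notes in Computer Science 3801, Springer, Berlin.
6. Kong, M. and Zhuang, J.N. (1996), A Modified Filled Function Method for Finding a Global Minimizer of a Non-smooth Function of Several Variables, *Numerical Mathematics—A Journal of Chinese Universities* 18(2): 165–174.
7. Levy, A.V. and Gómez, S. (1985), The Tunneling Method Applied to Global Optimization, in P.T. Boggs, R.H. Byrd and R.B. Schnabel (eds), *Numerical Optimization*, SIAM, pp. 213–244.
8. Wang, W., Shang, Y. and Zhang, Y. (2010), Finding Global Minima with a Filled Function Approach for Non-Smooth Global Optimization, *Discrete Dynamics in Nature and Society* 2010: Article 843609.
9. Xu, Z., Huang, H.-X., Pardalos, P.M. and Xu, C.-X. (2001), Filled Functions for Unconstrained Global Optimization, *Journal of Global Optimization* 20: 49–65.
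10. Zhang, Y., Zhang, L. and Xu, Y. (2009), New Filled Functions for Nonsmooth Global Optimization, *Applied Mathematical Modelling* 33: 3114–3129.
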